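# Action Budgets for Power-Flow Root Counts: A Threshold at $n^{-1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power flow equations can be written as an intersection of ellipsoids, $\|A_1x\|^2=\dots=\|A_nx\|^2=1$. For standard Gaussian matrices this system has about $2^{n/2}$ real solutions on average, out of a possible $2^n$. Ergür, Lindberg and Miller train reinforcement learning agents to raise this number through small changes of the matrix entries, with a smoothed root count as the reward. We ask how large these changes have to be. Up to logarithmic factors, the answer is $n^{-1/4}$ per entry. Below this budget no agent, whatever its computing power, can raise the reward above $2^{n/2+o(n)}$. Above it, one explicit rank-one update of each matrix makes almost all $2^n$ solutions real. The proof also shows that a random system has at least $2^{\gamma n}$ real solutions with probability $\exp(-n^{5/2+o(1)})$, for each $\gamma\in(1/2,1)$.

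## 1 Introduction

### 1.1 Power Flow Equations as Ellipsoids

The operating points of a power network are the real solutions of a quadratic system. Ergür, Lindberg and Miller [7] model such systems by
$$\|A_1x\|^2=\dots=\|A_nx\|^2=1,\qquad x\in\mathbb R^n,\tag{1}$$
where $A=(A_1,\dots,A_n)$ is a tuple of $n\times n$ matrices. Let $N(A)$ be the number of nondegenerate real solutions. Bézout's theorem gives $N(A)\le2^n$. Call a tuple *Gaussian* if its $n^3$ entries are independent $\mathcal N(0,1)$ variables. The baseline in [7] is the Gaussian average of $N$, which is $2^{n/2+o(n)}$.

An agent in [7] starts from a random tuple and takes $L$ steps, each changing every entry by at most $\hat a$. Its reward, before normalization and Monte Carlo approximation, is
$$R_\delta(A)=\mathbb E_X\,N(A+\delta X),\qquad X\text{ Gaussian}.$$

**Example 1.1.** For $A_i=e_ie_i^T$ the equations are $x_i^2=1$, and $N(A)=2^n$. So the global maximum is easy to find. The problem has content because the agent can move each entry by at most $L\hat a$.

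### 1.2 Problem Statement and Related Challenges

Write $\|E\|_\infty$ for the largest absolute entry of a tuple. For $\gamma\in(1/2,1)$ we want the size of
$$\operatorname{budget}_{\gamma,\delta}(A)=\inf\{\|E\|_\infty:\ R_\delta(A+E)\ge2^{\gamma n}\}$$
when $A$ is Gaussian. A lower bound faces two obstacles.

1. The agent chooses $E$ after seeing $A$. The law of $A+E$ is therefore unknown, and the Kac–Rice formula cannot be evaluated for it.
2. A small $E$ can make the system very degenerate. Solutions may then crowd together at many scales, where volume estimates do not separate them.

### 1.3 Our Contributions

Fix $K>0$ and let $n^{-K}\le\delta\le1$.

- With high probability, $R_\delta(A+E)\le2^{n/2+o(n)}$ simultaneously for all $E$ with $\|E\|_\infty\le n^{-1/4}(\log n)^{-70}$. It is enough that the root mean square of the entries obeys this bound (Theorem 4.5).
- With high probability, an explicit $E$ with $\|E\|_\infty\le Cn^{-1/4}(\log n)^{1/4}$ raises both $N$ and $R_\delta$ to at least $(1-1/n)2^n$ (Theorem 5.2).
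- Consequently $\operatorname{budget}_{\gamma,\delta}(A)=n^{-1/4+o(1)}$ with high probability, and $\mathbb P\{N(A)\ge2^{\gamma n}\}=\exp(-n^{5/2+o(1)})$ (Corollary 5.3).

The exponent comes from a comparison of norms. The random part $A_i^TA_i-nI$ of an equation has Frobenius norm about $n^{3/2}$. If $E_i$ has rank one and entries of size $\varepsilon$, then $E_i^TE_i$ has norm $\varepsilon^2n^2$. The two agree at $\varepsilon=n^{-1/4}$. Most of the paper shows that no other move does substantially better.

### 1.4 Related Work

#### 1.4.1 Real Roots of Random Systems

Shub and Smale [11] computed the mean number of real roots in the invariant Gaussian model. Wschebor [17] and Subag [12] proved variance bounds for such models in growing dimension, which give polynomially small deviation probabilities. Exponential rarefaction of maximal real varieties is known in the opposite regime of fixed dimension and growing degree [1, 4, 8]. For (1), the only upper-tail bound we know in the literature is Markov's inequality applied to [7], which gives $e^{-\Theta(n)}$.

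#### 1.4.2 Perturbing a System

The closest theoretical work is by Armentano and Wschebor [2]. They bound the mean root count of a fixed signal plus invariant Gaussian noise. Their signal is independent of the noise, whereas our $E$ is an arbitrary function of $A$. Hill climbing [5] and the agents of [7] are adaptive, but come without bounds. We know of no earlier estimate of the budget.

#### 1.4.3 Sources of the Methods

Recentering a set until its points are nearly orthogonal, and using tuples of them to improve concentration, is an idea from Subag's work on spin glasses [13]. We find the center by a version of the two-ends reduction of harmonic analysis. Gaussian width serves as a measure of complexity, as in Eldan [6]. Barvinok and Rudelson [3] also control quadratic systems through the sum of the squares of their matrices. Lemma 4.3 is in the spirit of low-degree approximation [4] and of condition-based root bounds announced by Tonelli-Cueto and Tsigaridas.

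## 2 Average Case Analysis

A Kac–Rice integrand is a Jacobian determinant times a density. This section bounds the two factors separately, in a form that survives perturbation and the addition of arbitrary linear terms.

Throughout, $n$ is large and $\ell=\log n$. Constants and $o(\cdot)$ terms depend at most on $K$. Balls are closed, and $\omega_n$ is the volume of the unit ball. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for Frobenius norms. Distances between tuples are Frobenius distances. Put
$$d=\lfloor n\ell^{-10}\rfloor,\quad\lambda=\ell^{-16},\quad t=\ell^{-40},\quad\theta=\ell^{-50},\quad m=\lfloor\theta^{-2}\rfloor,\quad\eta=e^{-\ell^9},\quad\beta=n^{5/4}\ell^{-70}.$$
Note that $\eta^{-Cd}=e^{o(n)}$. Besides standard net and Bernstein bounds [16], we use four facts. Here $g$ is a standard Gaussian vector.

- **(F1)** If $\mathbb P\{g\in\mathcal S\}\ge1/2$, then $\mathbb P\{\operatorname{dist}(g,\mathcal S)\ge s\}\le e^{-s^2/2}$ (Gaussian isoperimetry [16]).
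- **(F2)** A bounded set $S$ is covered by $\exp(Cw^2/s^2)$ balls of radius $s$, where $w=\mathbb E\sup_{x\in S}\langle g,x\rangle$ (Sudakov's inequality [16]). For symmetric $n\times n$ matrices, $\mathbb E\|\sum g_iM_i\|\le(2\log(2n)\,\|\sum M_i^2\|)^{1/2}$ [15].
- **(F3)** The sign conditions on $s$ real polynomials of degree at most $D$ in $p$ variables cut $\mathbb R^p$ into at most $(CDs)^p$ connected pieces [9, 10].
- **(F4)** In $\mathbb R^q$, $\mathbb E\|g+z\|^{-p}\le\mathbb E\|g\|^{-p}$ for all $z$ and $p>0$ (Anderson's inequality). In polar coordinates, the right side equals $1/(q-2)$ for $p=2<q$ and is at most $2$ for $1\le p\le q-1$.

A *quadratic map* is $H(x)=(x^TH_ix)_{i\le n}$ with symmetric $H_i$, and $\|H\|_F^2=\sum\|H_i\|_F^2$. Its Jacobian $DH(x)$ is linear in $x$, and
$$H(x+y)=H(x)+DH(x)y+H(y),\qquad\|DH(x)\|_F\le2\|H\|_F\|x\|.$$
Write $\widehat H(x)=H(x)/\|x\|^2$, and define
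$$Q_A(x)_i=\frac{\|A_ix\|^2}{\sqrt2\,n},\qquad G_A(x)_i=\frac{\|A_ix\|^2-n\|x\|^2}{\sqrt2\,n}.$$
The set $\mathcal K=\{A:\max_i\|A_i\|\le3\sqrt n\}$ has Gaussian probability $1-o(1)$, and
$$\|G_A-G_{A'}\|_F\le5n^{-1/2}\|A-A'\|_F\qquad(A,A'\in\mathcal K).\tag{2}$$

### 2.1 The Determinant Factor

For an $n\times n$ matrix $B$ with singular values $b_i$, put
$$\Lambda(B)=\sup_{s>0}\ e^{-s/2}\prod_i(s/n+b_i^2)^{1/2}.$$
Let $\Phi(J)=\frac12\log\det(J^TJ+\lambda^2I)$. Let $\Psi(J)$ be the Frobenius distance from $J$ to the matrices of rank at most $n-d$. In the Frobenius norm, $\Phi$ is $\sqrt n/\lambda$-Lipschitz and $\Psi$ is $1$-Lipschitz.

**Lemma 2.1.** *Let $Y$ be $n\times n$ with independent $\mathcal N(0,2/n)$ entries. For every $B$, with probability at least $3/4$,*
$$\Phi(Y+B)\le\log(2^{n/2}\Lambda(B))+2\lambda n,\qquad\Psi(Y+B)\ge4\lambda\sqrt n.$$

*Proof.* By orthogonal invariance take $B=\operatorname{diag}(b_i)$, and put $J=Y+B$. Cauchy–Binet gives
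$$e^{2\Phi(J)}=\sum_{|I|=|I'|}\lambda^{2(n-|I|)}(\det J_{I,I'})^2.$$
Distinct minors of $Y$ are orthogonal in $L^2$. Writing $q=n-|S|$, we get
$$\mathbb Ee^{2\Phi(J)}=\sum_{S\subset[n]}\Big(\prod_{i\in S}b_i^2\Big)\sum_{j=0}^q\binom qj^2(q-j)!\,\lambda^{2j}(2/n)^{q-j}.$$
Since $\binom qj^2(q-j)!\le q!\,n^j/j!^2$, the inner sum is at most $q!(2/n)^qe^{2\lambda n}$. Therefore
$$\mathbb Ee^{2\Phi(J)}\le2^ne^{2\lambda n}\int_0^\infty e^{-s}\prod_i(s/n+b_i^2)\,ds.$$
Replacing $s$ by $sn/(n+1)$ changes the product by a factor at most $e$. So the product is at most $e\Lambda(B)^2e^{sn/(n+1)}$, and the integral is at most $e(n+1)\Lambda(B)^2$. By Markov's inequality the first bound holds with probability at least $7/8$.

Next delete $h=\lfloor d/3\rfloor$ rows of $J$ to get $J'$. The trace of $(J'J'^T)^{-1}$ is the sum of the inverse squared distances from each row to the span of the others [14]. By (F4) its mean is at most $n^2/h$. So with probability at least $7/8$, at most $h$ singular values of $J'$ are below $h/(3n)$. Since $J^TJ\succeq J'^TJ'$, at most $2h$ singular values of $J$ are then below this level. Hence $\Psi(J)\ge h^{3/2}/(3n)\ge4\lambda\sqrt n$. ∎

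### 2.2 The Density Factor

A *frame* is a tuple $(w_1,\dots,w_m)$ in $\mathbb R^n$ with $1/2\le\|w_j\|\le1+1/\ell$ and $|\langle w_i,w_j\rangle|\le3\theta$ for $i\ne j$. The Gram matrix of the matrices $w_jw_j^T/\|w_j\|^2$ has row sums at most $145$. Thus every quadratic map $\Delta$ satisfies
$$\sum_j\|\widehat\Delta(w_j)\|^2\le145\|\Delta\|_F^2.\tag{3}$$
Let $V(G,B,a,u)$ be the volume in $\mathbb R^{mn}$ of the set of frames with
$$\sum_j\|\widehat G(w_j)+Bw_j+a\|^2\le mu^2.$$

**Lemma 2.2.** *There is a sequence $\zeta_n=e^{o(n)}$ such that, for every $B$ and $a$, a Gaussian $A$ satisfies*
$$V(G_A,B,a,(1+1/\ell)t)^{1/m}\le\zeta_n\omega_nt^n/\Lambda(B)$$
*with probability at least $3/4$.*

*Proof.* Let $p_n$ be the density of $(\chi_n^2-n)/\sqrt{2n}$. It converges uniformly to the normal density $\varphi$. It is log-concave with mean $0$ and variance $1$, so $p_n(x)\le Ce^{-c|x|}$. Hence the numbers $\epsilon_j=\sup_{[j,j+1]}|p_n-\varphi|$ have sum $o(1)$, and
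$$p_n\le\varphi+\varphi(1)^{-1}\sum_{j\in\mathbb Z}\epsilon_j\,\varphi(\cdot-j).$$
The density $p$ of $\widehat G_A(v)$ does not depend on $v\neq0$. Taking products, we see that $p$ is at most $e^{o(n)}$ times a mixture of translates of the $\mathcal N(0,I/n)$ density $\phi$.

Put $R=1+1/\ell$ and $u=Rt$. For all $z$ and $s>0$,
$$\int_{\|v\|\le R}\phi(z-Bv)\,dv\le e^{s/2}\int\phi(z-Bv)e^{-s\|v\|^2/2R^2}dv\le R^ne^{s/2}\prod_i(s/n+b_i^2)^{-1/2}.$$
So $\int_{\|v\|\le R}p(z-Bv)\,dv\le e^{o(n)}/\Lambda(B)$ for all $z$. Bounding an indicator by an exponential gives
$$V^{1/m}\le\int_{\|v\|\le R}\exp\Big(\frac n2-\frac{n\|\widehat G_A(v)+Bv+a\|^2}{2u^2}\Big)dv.$$
The mean of the right side is at most $(2\pi eu^2/n)^{n/2}e^{o(n)}/\Lambda(B)$. Stirling's formula and Markov's inequality finish the proof. ∎

### 2.3 Regular Systems and Their Perturbations

Let $C_0$ be a large absolute constant. A quadratic map $G$ is *$B$-regular* if the following hold for all unit vectors $v$ and all $a\in\mathbb R^n$:

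- **(R1)** $\|DG(v)\|\le C_0$.
- **(R2)** $\Phi(DG(v)+B)\le\log(2^{n/2}\Lambda(B))+n/\ell$ and $\Psi(DG(v)+B)\ge2\lambda\sqrt n$.
- **(R3)** $V(G,B,a,t)^{1/m}\le\zeta_n\omega_nt^n/\Lambda(B)$.

Condition (R1) implies $\|G(v)\|\le C_0/2$ and $\|G\|_F\le C_0n$.

**Proposition 2.3.** *Fix $B$ with $\|B\|\le\eta^{-10}$. With probability at least $1/2$, a Gaussian $A$ lies in $\mathcal K$ and $G_A$ is $B$-regular.*

*Proof.* We show that each condition holds with probability $1-o(1)$.

(R1). For unit vectors $\xi,v,w$,
$$\langle\xi,DG_A(v)w\rangle=\frac{\sqrt2}n\sum_i\xi_i\big(\langle A_iv,A_iw\rangle-n\langle v,w\rangle\big).$$
By Bernstein's inequality this exceeds $s\ge1$ with probability at most $2e^{-cns}$. A union bound over three $1/4$-nets gives (R1) with probability at least $1-e^{-n}$.

(R2). Fix a unit vector $v$. We can write
$$A_i^TA_iv=\|A_iv\|^2v+\|A_iv\|(I-vv^T)g_i,$$
with independent standard Gaussian vectors $g_i$ that are independent of the $A_iv$. The matrix $Y$ with rows $\sqrt{2/n}\,g_i^T$ satisfies $\mathbb E\|DG_A(v)-Y\|_F^2\le C$. So with probability at least $1/2$, $A\in\mathcal K$ and $DG_A(v)$ is within Frobenius distance $C$ of a matrix obeying both bounds of Lemma 2.1.

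Apply (F1) with $s=\sqrt n\,\ell^5$, and then (2). The same statement holds with distance $C\ell^5$ for all $A\in\mathcal K$ outside a set of probability $e^{-n\ell^{10}/2}$. Take a union bound over a $1/n$-net of the sphere, and extend to all $v$ by (R1). The Lipschitz bounds for $\Phi$ and $\Psi$ give (R2).

(R3). If $\|a\|>\eta^{-11}$, then $V=0$ by (R1). The remaining $a$ have a $1/n$-net of size $e^{O(n\ell^9)}$. By (F1), with probability $1-o(1)$, for every net point there is an $A'\in\mathcal K$ within $\sqrt n\,\ell^5$ of $A$ that obeys Lemma 2.2 at that point.

Replace $A$ by $A'$ and $a$ by its net point. By (2) and (3), the root mean square of $\widehat G_A(w_j)+Bw_j+a$ over any frame changes by at most $C\ell^5/\sqrt m+1/n\le t/\ell$. This gives (R3). ∎

Call a quadratic map $H$ *tame* if, for every $B$ with $\|B\|\le\eta^{-10}$, there are a matrix $B'$ and a $B'$-regular $G$ with
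$$\|B-B'\|_F\le1/n,\qquad\|H-G\|_F\le n\ell^{-120}.$$
Here $G$ may depend on $B$. A tame map has $\|H\|_F\le Cn$.

**Proposition 2.4.** *There is a set $\mathcal G$ of Gaussian probability at least $1/2$ with the following property. If $\operatorname{dist}(\tilde A,\mathcal G)\le2\beta$, then $\|\tilde A\|_F\le n^2$ and $Q_{\tilde A}=H+P$, where $H$ is tame and $P$ takes values in a subspace of dimension at most $d+1$.*

*Proof.* The set $\{\|B\|\le\eta^{-10}\}$ has a Frobenius $1/n$-net of size $e^{O(n^2\ell^9)}$. Let $\mathcal G$ consist of those $A\in\mathcal K$ which, for every net point $B'$, are within $n\ell^5$ of some $A'\in\mathcal K$ with $G_{A'}$ being $B'$-regular. By Proposition 2.3 and (F1), $\mathbb P(\mathcal G)=1-o(1)$.

Write $\tilde A=A+E$ with $A\in\mathcal G$ and $\|E\|_F\le3\beta$. Then $\|\tilde A\|_F\le3n^{3/2}+3\beta\le n^2$. Obtain $E'$ from $E$ by replacing its $d$ matrices of largest Frobenius norm by zero, and put $H=G_{A+E'}$. Each $\|E'_i\|_F\le3\beta/\sqrt d$, so
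$$\|H-G_A\|_F\le\frac{3\beta}{n}\Big(6\sqrt n+\frac{3\beta}{\sqrt d}\Big)\le Cn\ell^{-135}.$$
Also $\|G_A-G_{A'}\|_F\le5\sqrt n\,\ell^5$ by (2). Hence $H$ is tame. The map $Q_{\tilde A}-H$ takes values in the span of $\mathbf 1=(1,\dots,1)$ and $d$ coordinate vectors. ∎

## 3 Counting Solutions at Finite Resolution

We now count solutions that are at least $\eta$ apart. Everything in this section is deterministic. The plan is to zoom in until the solutions point in many directions, and then pass to a subset on which the agent's perturbation is nearly constant.

A finite subset $S$ of the unit ball is *$p$-spread* if every ball of radius $s\in[1/2,1]$ contains at most $s^p|S|$ of its points. For a unit vector $e$, the cap $\{\|v\|\le1,\ \langle v,e\rangle\ge s\}$ lies in a ball of radius $\sqrt{1-s^2}$. So a uniformly chosen $v\in S$ satisfies
$$\mathbb P\{|\langle v,e\rangle|\ge s\}\le2e^{-ps^2/2},\qquad\mathbb E\langle v,e\rangle^2\le4/p,\qquad\mathbb P\{\|v\|\le1-\theta\}\le e^{-p\theta}.\tag{4}$$

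**Lemma 3.1.** *Let $T$ be an $\eta$-separated subset of a ball of radius $\rho_0\le1$, with $|T|>(4/\eta)^p$. There are $c\in\operatorname{conv}T$, $\rho\in[\eta/2,\rho_0]$ and a $p$-spread set $S$ such that $c+\rho S\subset T$ and $|S|\ge(\eta/2)^p|T|$.*

*Proof.* Among balls $\mathbb B(c,\rho)$ with $\rho\ge\eta/4$, maximize $\rho^{-p}|T\cap\mathbb B(c,\rho)|$. Define $S$ by $c+\rho S=T\cap\mathbb B(c,\rho)$. The maximum is at least $\rho_0^{-p}|T|>(4/\eta)^p$. Hence $\rho\le\rho_0$ and $|S|\ge2$. It follows that $\rho\ge\eta/2$, which gives the size bound.

By maximality $S$ is $p$-spread. Also by maximality, the ball is the smallest one containing $c+\rho S$, so its center lies in the convex hull of these points. ∎

The *oscillation* of a map on a set is the diameter of the image.

**Lemma 3.2.** *Let $S$ be $p$-spread with $p\ge d$, and let $\Delta$ be a quadratic map with $\|\Delta\|_F\le n\ell^{-120}$. There is $S'\subset S$ with $|S'|\ge e^{-d\theta^2/4}|S|$ on which $\Delta$ has oscillation at most $\theta$ and*
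$$\|v\|\ge1-\theta,\qquad\|D\Delta(v)\|_F\le\theta\sqrt n.$$

*Proof.* Put $\Sigma=\sum\Delta_i^2$ and $q=20n\ell^{-230}$. By (4), the mean of $v^T\Sigma v$ is at most $4\operatorname{tr}\Sigma/d\le q/4$. So the set $S_0$ of points with $v^T\Sigma v\le q$ and $\|v\|\ge1-\theta$ contains at least half of $S$. On $S_0$ we have $\|D\Delta(v)\|_F^2=4v^T\Sigma v\le\theta^2n$.

Let $W=(I+\Sigma/q)^{-1/2}$. Every $v\in S_0$ equals $Wx$ for some $x$ with $\|x\|^2\le2$. Moreover
$$\sum_i(W\Delta_iW)^2\preceq W\Sigma W\preceq qI.$$
By (F2),
$$\mathbb E\sup_{v\in S_0}\langle g,\Delta(v)\rangle\le2\,\mathbb E\Big\|\sum_ig_iW\Delta_iW\Big\|\le C\sqrt{q\ell}.$$
Thus $\Delta(S_0)$ is covered by $\exp(Cn\ell^{-129})$ balls of radius $\theta/2$. Since $d\theta^2\sim n\ell^{-110}$, the most populated ball gives $S'$. ∎

**Proposition 3.3.** *Let $H$ be tame and $\|B\|\le\eta^{-6}$. Let $T$ be an $\eta$-separated subset of the unit ball on which $H(y)+By$ has oscillation at most $\eta^5$. Then $|T|\le2^{n/2+o(n)}$.*

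*Proof.* **Step 1: zooming in.** We may assume $|T|>(4/\eta)^d$. Lemma 3.1 with $p=d$ gives $c,\rho,S$. Put
$$B_1=(DH(c)+B)/\rho,\qquad f(v)=H(v)+B_1v.$$
Then $\|B_1\|\le\eta^{-10}$, and $f$ has oscillation at most $4\eta^3$ on the $\eta$-separated set $S$. Tameness, applied to $B_1$, gives $B'$ and a $B'$-regular $G$. Apply Lemma 3.2 to $\Delta=H-G$ to get $S'$. Since $|T|\le e^{o(n)}|S'|$, it suffices to bound $|S'|$.

**Step 2: a ball of radius $\rho_0=t/\lambda$ contains at most $(4/\eta)^{5d}$ points of $S'$.** Suppose some ball contains more. Apply Lemma 3.1 to these points with $p=5d$ to get $c_1,\rho_1,S_1$. Then apply Lemma 3.2, with the same $\Delta$, to get $S_1'\subset S_1$.

By convexity $\|D\Delta(c_1)\|_F\le\theta\sqrt n$. Also, $c_1$ is within $\theta+2\rho_0=o(\lambda)$ of a unit vector. By (R1) and (R2), the matrix $J=Df(c_1)$ therefore has $\Psi(J)\ge\lambda\sqrt n$. So fewer than $d$ of its singular values are below $\lambda$.

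We have $f(c_1+\rho_1x)=f(c_1)+\rho_1Jx+\rho_1^2H(x)$. For $x,x'\in S_1'$ this gives
$$\|J(x-x')\|\le4\eta^3/\rho_1+\rho_1(C_0+\theta)\le\lambda/4.$$
Hence $S_1'$ lies within $1/4$ of a $d$-dimensional affine subspace, and is covered by $9^d$ balls of radius $1/2$. Since $S_1$ is $5d$-spread,
$$e^{-d}\le|S_1'|/|S_1|\le9^d2^{-5d}.$$
This is false, because $9e<32$.

**Step 3: comparing volumes.** On $S'$ we have $\|\widehat G-G\|\le C\theta$, and both $f$ and $\Delta$ have oscillation at most $\theta$. So for a suitable $a$, the map $f_0(w)=\widehat G(w)+B'w+a$ has norm at most $C\theta$ on $S'$.

For $v\in S'$, put $\hat v=v/\|v\|$ and
$$J_v=Df_0(v)=\|v\|^{-1}DG(\hat v)(I-\hat v\hat v^T)+B'.$$
This is within $C\theta\sqrt n$ of $DG(\hat v)+B'$ in Frobenius norm. By (R2), the ellipsoid
$$\mathcal E_v=\{v+h:\ \|J_vh\|^2+\lambda^2\|h\|^2\le(1-1/\ell)^2t^2\}$$
has volume at least $e^{-o(n)}\omega_nt^n/(2^{n/2}\Lambda(B'))$. Its points have $\|h\|\le\rho_0$, so their norms lie in $[1/2,1+1/\ell]$. By (R1) the second derivative of $\widehat G$ is bounded by $C$ there. Hence on $\mathcal E_v$,
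$$\|f_0\|\le C\theta+(1-1/\ell)t+C\rho_0^2\le t.$$

Choose $v$ uniformly in $S'$, and then $w=v+h$ uniformly in $\mathcal E_v$. By Step 2, each point lies in at most $e^{o(n)}$ of the ellipsoids. So the density of $w$ is at most
$$\mu=\frac{e^{o(n)}\,2^{n/2}\Lambda(B')}{|S'|\,\omega_nt^n}.$$
For a unit vector $e$ we have $\mathbb E\langle h,e\rangle^2\le1/n$. Together with (4) and the size of $S'$, this gives
$$\mathbb P\{|\langle w,e\rangle|>2\theta\}\le2e^{-d\theta^2/4}+1/(n\theta^2)=o(m^{-2}).$$
So $m$ independent copies of $w$ form a frame with probability at least $1/2$. Therefore $1/2\le\mu^mV(G,B',a,t)$. On inserting (R3), the factors $\Lambda(B')$ and $\omega_nt^n$ cancel, leaving $|S'|\le2^{n/2+o(n)}$. ∎

The next section needs linear terms of unlimited size. We allow them by measuring distances to a plane.

**Corollary 3.4.** *Let $\operatorname{dist}(\tilde A,\mathcal G)\le2\beta$ and $Q=Q_{\tilde A}$. For arbitrary $B$ and $a$, let $\Pi=\{(y,z)\in\mathbb R^{2n}:z+By+a=0\}$. Then the set*
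$$\{y:\ \|y\|\le1/2,\ \operatorname{dist}((y,Q(y)),\Pi)\le\eta^6\}$$
*is covered by $2^{n/2+o(n)}$ balls of radius $2\eta$.*

*Proof.* Assume the set is nonempty, and let $T$ be a maximal $2\eta$-separated subset. Since $\|\tilde A\|_F\le n^2$, we have $\|Q\|_F\le n^3$. So $\Pi$ contains a point of norm at most $2n^3$.

Obtain $B'$ from $B$ by lowering all singular values above $\eta^{-6}$ to $\eta^{-6}$. Let $\Pi'$ be the plane through that point on which $z+B'y$ is constant. The principal angles between $\Pi$ and $\Pi'$ are at most $\eta^6$. So for $y\in T$, the point $(y,Q(y))$ is within $n^4\eta^6$ of some $(\tilde y,\tilde z)\in\Pi'$.

The points $\tilde y$ are $\eta$-separated and lie in the unit ball. On them, $Q(\tilde y)+B'\tilde y$ has oscillation at most $n^8\eta^6$. Write $Q=H+P$ as in Proposition 2.4. Split the points into $\eta^{-Cd}=e^{o(n)}$ classes, on each of which $P$ has oscillation at most $\eta^6$. Proposition 3.3 applies to each class. ∎

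## 4 Reward Function Bounds

We now pass from separated solutions to all solutions, using a small amount of noise. In this section
$$\tilde A=A^0+\sigma X,\qquad n^{-K-1}\le\sigma\le1,$$
where $A^0$ is any fixed tuple and $X$ is Gaussian. Put $Q=Q_{\tilde A}$ and $F=Q-\mathbf 1$. A *root* is a real zero of $F$. Up to a common scaling, the roots are the solutions of (1) for $\tilde A$.

An event is *negligible* if its intersection with $\{\|\tilde A\|_F\le n^2\}$ has probability at most $\exp(-n^{8/3})$. We assume $\|\tilde A\|_F\le n^2$ in the three lemmas below, so that $\|Q\|_F\le n^3$. Put
$$r=\lfloor n\ell^{-3}\rfloor,\qquad k=\lfloor n^{3/4}\rfloor,\qquad\kappa=e^{-\ell^8},$$
and let $s_r(x)$ be the $r$-th smallest singular value of $DQ(x)$.

We will use one consequence of (F3). Let $\phi:\mathbb R^p\to\mathbb R^M$ be a rational map with a positive common denominator, where $M$ and all degrees are at most $n^C$. For $0<\epsilon<1$,
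$$\phi(\mathbb R^p)\cap[-n^4,n^4]^M\ \text{ is covered by }(n^{C'}/\epsilon)^p\text{ cubes of side }\epsilon.\tag{5}$$
Indeed, the signs of the numerators of $\phi_i-j\epsilon$, for integers $|j|\le n^4/\epsilon+1$, determine the cube.

### 4.1 Degeneracies Removed by Noise

**Lemma 4.1.** *Outside a negligible event, at every root $x$ all singular values of $DQ(x)$ lie in $[e^{-2n^6},e^{2n^4}]$. Moreover, distinct roots lie in distinct components of $\Omega=\{\|F\|<e^{-6n^6}\}$.*

*Proof.* If $\sigma_{\min}(\tilde A_1)\le s$, then some column of $\tilde A_1$ is within $\sqrt n\,s$ of the span of the others. This has probability at most $n^{3/2}s/\sigma$. Roots satisfy $\|\tilde A_1x\|^2=\sqrt2\,n$. So all roots have $\|x\|\le e^{n^4}$, except with probability $e^{-n^4/2}$.

Write $\tilde A_i=\xi_i\Theta_i$ with $\|\Theta_i\|_F=1$ and $0<\xi_i\le n^2$. Fix $\Theta$. A point $x$ is a root exactly when $\xi_i=Q_\Theta(x)_i^{-1/2}$ for all $i$. This map $x\mapsto\xi$ has Jacobian $-\frac12\operatorname{diag}(\xi_i)DQ(x)$. By the area formula, the set of $\xi$ that admit a root with $\|x\|\le e^{n^4}$ and $|\det DQ(x)|\le e^{-n^6}$ has volume at most
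$$(2e^{n^4})^n\,n^{2n}\,e^{-n^6}.$$
The density of $(\xi,\Theta)$, relative to Lebesgue measure times uniform probability measure, is at most $e^{O(n^3\ell)}$. So outside a negligible event, every root has $\|DQ(x)\|\le e^{2n^4}$ and $|\det DQ(x)|>e^{-n^6}$. This proves the first claim.

It follows that $\|F(x+h)\|\ge\frac12e^{-2n^6}\|h\|$ for $\|h\|\le e^{-3n^6}$. This ball contains no other root, and its boundary misses $\Omega$. ∎

**Lemma 4.2.** *Outside a negligible event, the following holds for all $\tau>0$. Every finite set $T$ on which $s_r\le\tau$ lies within distance $\tau/\kappa$ of a linear subspace of dimension less than $k$.*

*Proof.* Put $\rho=\tau/\kappa$. Choose $0\le j\le k$ and $x_1,\dots,x_j\in T$ to maximize $\rho^{-j}\|x_1\wedge\dots\wedge x_j\|$, where the empty product has norm $1$. If $j<k$, then $T$ lies within $\rho$ of their span. It remains to show that the event that $j=k$ for some $T$ and $\tau$ is negligible.

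In that case each $x_i$ is at distance at least $\rho$ from the span of the others. Take an orthonormal basis $w=(w_1,\dots,w_n)$ whose first $k$ vectors have the same span as the $x_i$. Then $w_j=\sum_ic_{ji}x_i$ for $j\le k$, with $|c_{ji}|\le1/\rho$. Put $W=(w_{k+1},\dots,w_n)$ and
$$\Xi_w=(DQ(w_j)W)_{j\le k}\in\mathbb R^M,\qquad M=kn(n-k).$$
Let $\mathcal Z$ be the set of arrays $(\sum_{i\le k}c_{ji}Z_i)_{j\le k}$, where the $c_{ji}$ are arbitrary reals and the $Z_i$ are $n\times(n-k)$ matrices of rank at most $n-r$.

Each $DQ(x_i)$ is within $\tau$, in operator norm, of a matrix of rank at most $n-r$. Hence $\operatorname{dist}(\Xi_w,\mathcal Z)\le n^2\kappa$. Now move $w$ to the nearest point of a fixed $\kappa$-net of $O(n)$, of size at most $(Cn/\kappa)^{n^2}$. Then
$$\operatorname{dist}(\Xi_w,\mathcal Z)\le n^5\kappa,\qquad\|\Xi_w\|\le2n^3.\tag{6}$$

We first bound the volume of the region (6). Matrices whose last $r$ rows are combinations of the first $n-r$ are dense among those of rank at most $n-r$. So $\mathcal Z$ lies in the closure of the image of a cubic polynomial map in
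$$p=k^2+k(n-r)(n-k+r)$$
variables. Here $M-p=kr(r-k)-k^2\ge kr^2/2$. By (5), the region has volume at most
$$(n^C/\kappa)^p(n^6\kappa)^M\le n^{CM}\kappa^{kr^2/2}.$$

Next we bound the density of $\Xi_w$ for fixed $w$. The array consists of the independent blocks $(\sqrt2/n)P_i^T\tilde A_iW$, where $P_i=\tilde A_i(w_1,\dots,w_k)$. Given $P_i$, the $n-k$ columns of $P_i^T\tilde A_iW$ are independent Gaussian vectors with covariance $\sigma^2P_i^TP_i$. So the density of one block is at most
$$(n/\sigma)^{k(n-k)}\,\mathbb E\det(P_i^TP_i)^{-(n-k)/2}.$$
The square root of the determinant is the product of the distances from each column of $P_i$ to the span of the earlier ones. Conditionally, each distance is the norm of a shifted $\mathcal N(0,\sigma^2I)$ vector in dimension at least $n-k+1$. By (F4) the expectation is at most $2^k\sigma^{-k(n-k)}$. Hence $\Xi_w$ has density at most $n^{CM}$.

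The probability that (6) holds at some net point is therefore at most
$$(Cn/\kappa)^{n^2}n^{CM}\kappa^{kr^2/2}=\exp\big(-(\tfrac12-o(1))kn^2\ell^2\big).\qquad∎$$

### 4.2 Counting Solutions in a Cluster

When the Jacobian has nearly full rank, Newton's method eliminates most of the variables. It needs only $O(\log n)$ steps, so the degree of what remains is small.

**Lemma 4.3.** *Assume the conclusion of Lemma 4.1. Let $U$ be a subspace of dimension at most $r$, and let $\mathbb B\subset U^\perp$ be a ball of radius $\tau n^{-7}$. At most $e^{o(n)}$ roots have $s_r(x)\ge\tau$ and project into $\mathbb B$.*

*Proof.* Use orthonormal coordinates in which $U^\perp$ is a coordinate subspace, and put $p=n-2r$. At such a root, the columns of $DQ(x)$ belonging to $U^\perp$ form a matrix with at least $p$ singular values of size at least $\tau$.

Choose $p$ of these columns with maximal volume. Let $h$ be the least distance from one of them to the span of the other $p-1$. By maximality every column is within $h$ of that span, so $\tau\le\sqrt n\,h$. The chosen columns thus have least singular value at least $h/\sqrt n\ge\tau/n$. Repeating this for rows gives index sets $I,I'$ of size $p$ with
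$$\sigma_{\min}(DQ(x)_{I,I'})\ge\tau/n^2.$$
There are at most $n^{4r}=e^{o(n)}$ pairs $(I,I')$, so we fix one and count its roots.

For $z\in\mathbb R^{2r}$, let $x^0$ agree with the center of $\mathbb B$ on $I'$ and with $z$ off $I'$. Run Newton's method for the equations $F_I=0$ in the variables $I'$ for $j_0=\lceil7\log_2n\rceil$ steps. Call the result $\phi(z)$. One step is a rational map of degree $O(n)$, so $\phi$ and all intermediate denominators have degree $e^{O(\ell^2)}$. By (F3), the set
$$\Omega'=\{z:\text{ all steps are defined and }\phi(z)\in\Omega\}$$
has at most $e^{O(r\ell^2)}=e^{o(n)}$ components.

Let $x$ be one of the roots being counted, and let $z$ be its coordinates off $I'$. The errors $e_j=x^j-x$ are supported on $I'$ and satisfy
$$\|e_0\|\le\tau n^{-7},\qquad e_{j+1}=(DQ(x^j)_{I,I'})^{-1}Q(e_j)_I.$$
As long as $\|e_j\|\le\tau n^{-7}$, the inverse exists and has norm at most $2n^2/\tau$. So the numbers $\epsilon_j=2n^5\|e_j\|/\tau$ satisfy $\epsilon_0\le2/n^2$ and $\epsilon_{j+1}\le\epsilon_j^2$. Thus $\|\phi(z)-x\|\le\tau e^{-n^7}$.

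Since $\tau\le\|DQ(x)\|\le e^{2n^4}$, the segment from $x$ to $\phi(z)$ lies in $\Omega$. The map $\phi$ is continuous on $\Omega'$. By Lemma 4.1, distinct roots therefore give points $z$ in distinct components of $\Omega'$. ∎

**Proposition 4.4.** *There is a sequence $N_*=2^{n/2+o(n)}$, independent of $A^0$ and $\sigma$, such that*
$$\mathbb P\{\operatorname{dist}(\tilde A,\mathcal G)\le2\beta\ \text{ and }\ N(\tilde A)>N_*\}\le2\exp(-n^{8/3}).$$

*Proof.* Assume $\operatorname{dist}(\tilde A,\mathcal G)\le2\beta$ and the conclusions of Lemmas 4.1 and 4.2. All roots are nondegenerate, so there are finitely many. They fall into $O(n^6)$ classes of the form $\tau\le s_r(x)<2\tau$. Fix one class and put $\rho=4\tau/\kappa$. Lemma 4.2 gives a subspace $U$ of dimension less than $k$ such that each root in the class can be written as
$$x=u+\rho y,\qquad u\in U,\quad y\in U^\perp,\quad\|y\|\le1/2.$$
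The equation $F(x)=0$ says that $(y,Q(y))$ lies on the plane
$$\Pi_u=\{(y,z):\ z+\rho^{-1}DQ(u)y+\rho^{-2}F(u)=0\}.$$

With $W=[\rho^{-1}DQ(u)\ \ I]$, the orthogonal projection onto $\Pi_u$ is the affine map
$$v\mapsto v-W^T(WW^T)^{-1}\big(Wv+\rho^{-2}F(u)\big).$$
Its coefficients are rational in $u$, of degree $O(n)$, with positive denominator $\det WW^T$. When $u$ comes from a root they are bounded by $n^3$, because $\Pi_u$ then contains a point of norm at most $n^3$. By (5), the class splits into $\eta^{-Ck}=e^{o(n)}$ subclasses within which these coefficients agree up to $\eta^7$.

Within a subclass, all points $(y,Q(y))$ lie within $\eta^6$ of a single plane $\Pi_{u_0}$. By Corollary 3.4, the projections $\rho y$ of its roots are covered by $2^{n/2+o(n)}$ balls of radius $8\eta\tau/\kappa\le\tau n^{-7}$. By Lemma 4.3, each ball accounts for at most $e^{o(n)}$ roots. ∎

We can now bound what any agent achieves. Recall that $\beta=n^{5/4}(\log n)^{-70}$.

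**Theorem 4.5.** *Let $A$ be Gaussian, and let $N_*=2^{n/2+o(n)}$ be as above.*

*(a) $\mathbb P\{N(A)>N_*\}\le e^{-\beta^2/3}$.*

*(b) Let $n^{-K}\le\delta\le1$. With probability at least $1-e^{-\beta^2/4}$,*
$$\sup_{\|E\|_F\le\beta}R_\delta(A+E)\le N_*+1.$$
*The supremum includes all $E$ with $\|E\|_\infty\le n^{-1/4}(\log n)^{-70}$.*

*Proof.* For (a), take $A^0=0$ and $\sigma=1$ in Proposition 4.4, and apply (F1) to $\mathcal G$.

For (b), the tuple $A'=(A+\delta X)/\sqrt{1+\delta^2}$ is Gaussian. By (F1) and Markov's inequality, all $A$ outside a set of probability $e^{-\beta^2/4}$ satisfy
$$\mathbb P_X\{\operatorname{dist}(A',\mathcal G)>\beta\}\le e^{-\beta^2/4}.$$
Fix such an $A$, and then any $E$ with $\|E\|_F\le\beta$. The tuple $\tilde A=(A+E+\delta X)/\sqrt{1+\delta^2}$ is within $\beta$ of $A'$ and has the same root count as $A+E+\delta X$. Proposition 4.4 applies to it with $\sigma=\delta/\sqrt{1+\delta^2}$. Hence
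$$R_\delta(A+E)\le N_*+2^n\big(e^{-\beta^2/4}+2e^{-n^{8/3}}\big)\le N_*+1.$$
Finally, $\|E\|_F\le n^{3/2}\|E\|_\infty$. ∎

## 5 An Explicit Policy

The policy resets the column means of each matrix. Put $u=\mathbf 1/\sqrt n$ and $\bar A_i=(I-uu^T)A_i$. Let $M(A)$ be the matrix whose $i$-th row is $u^TA_i$. Then
$$\|A_ix\|^2=(M(A)x)_i^2+\|\bar A_ix\|^2.$$
For Gaussian $A$, the matrix $M(A)$ is standard Gaussian and independent of the $\bar A_i$. The latter are independent standard Gaussian maps from $\mathbb R^n$ to $u^\perp$. Define $\alpha>0$ by $\alpha^2=C_1n^{3/2}\sqrt\ell$, where $C_1$ is a large absolute constant.

**Lemma 5.1.** *Condition a Gaussian $A$ on $M(A)=M$, where $\sigma_{\min}(M)\ge\alpha/2$. Then $\mathbb EN(A)\ge(1-n^{-3})2^n$.*

*Proof.* Use the coordinates $z=Mx$, and put
$$q(z)=(n-1)\|M^{-1}z\|^2,\qquad\Gamma_i(z)=\|\bar A_iM^{-1}z\|^2-q(z).$$
The proof of (R1) applies to the $\bar A_i$. It shows that, with probability at least $1-e^{-n}$,
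$$\|D\Gamma(z)\|\le Cn\|M^{-1}\|^2\|z\|\le1/10\qquad\text{on }[-2,2]^n.\tag{7}$$
For a fixed $z$ in this cube, $\Gamma_i(z)$ is a centered $\chi^2_{n-1}$ variable multiplied by $\|M^{-1}z\|^2\le16/(C_1\sqrt{n\ell})$. So for large $C_1$,
$$\mathbb P\{|\Gamma_i(z)|>1/4\}\le n^{-5}.\tag{8}$$

Let $\psi(y)=\sqrt{1-y}$ on $[-1/2,1/2]$, extended continuously by constants. It is $1$-Lipschitz, and $|\psi-1|\le1/2$. Fix a sign vector $s\in\{\pm1\}^n$ and define a self-map of the cube by
$$T(z)_i=s_i\,\psi(\Gamma_i(z)).$$
Under (7) it is a $1/10$-contraction. Let $z^*$ be its fixed point.

We control $\Gamma_i(z^*)$ by leaving out one equation. Let $T^{(i)}$ be $T$ with its $i$-th coordinate replaced by the constant $s_i$. Let $z^{(i)}$ be its fixed point if it is a contraction, and $0$ otherwise. Then $z^{(i)}$ is independent of $\bar A_i$, so (8) applies to it. Under (7),
$$\|z^*-z^{(i)}\|\le\tfrac1{10}\|z^*-z^{(i)}\|+\tfrac12,$$
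which gives $|\Gamma_i(z^*)-\Gamma_i(z^{(i)})|\le1/10$. So with probability at least $1-n^{-3}$, both (7) and $\max_i|\Gamma_i(z^*)|<1/2$ hold.

On this event the quadratic map $H(z)=(z_i^2+\Gamma_i(z))_i$ satisfies $H(z^*)=\mathbf 1$. System (1) reads $H(z)+q(z)\mathbf 1=\mathbf 1$. So $z^*/\sqrt{1+q(z^*)}$ is a solution with sign vector $s$.

This solution is nondegenerate. The matrix $DH(z^*)=2\operatorname{diag}(z^*)+D\Gamma(z^*)$ is invertible by (7), and Euler's identity gives
$$\det\big(DH(z^*)+\mathbf 1\nabla q(z^*)^T\big)=(1+q(z^*))\det DH(z^*).$$
Summing over the $2^n$ sign vectors proves the lemma. ∎

Let $O$ be an orthogonal matrix with entries at most $\sqrt{2/n}$ in absolute value, such as the discrete cosine matrix. Denote its rows by $o_i^T$. The policy is the rank-one update
$$E_i=u\,(\alpha\,o_i^T-u^TA_i),\qquad i=1,\dots,n.\tag{9}$$

**Theorem 5.2.** *Let $A$ be Gaussian.*

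*(a) Let $0\le\delta\le1$, with $R_0=N$. With probability at least $1-1/n$, the update (9) satisfies*
$$\|E\|_\infty\le Cn^{-1/4}(\log n)^{1/4},\qquad R_\delta(A+E)\ge(1-1/n)2^n.$$

*(b) $\mathbb P\{N(A)\ge(1-1/n)2^n\}\ge\exp(-Cn^{5/2}\sqrt{\log n})$.*

*Proof.* (a) Except with probability $n^{-2}$, all entries of $M(A)$ are at most $3\sqrt\ell$ in absolute value. Then $\|E\|_\infty\le\sqrt2\,\alpha/n+3\sqrt{\ell/n}$, which is the first bound.

Put $\tilde A=(A+E+\delta X)/\sqrt{1+\delta^2}$. The matrix
$$M(\tilde A)=\frac{\alpha O+\delta M(X)}{\sqrt{1+\delta^2}}$$
has least singular value at least $\alpha/2$, except with probability $e^{-cn}$. The maps $(I-uu^T)\tilde A_i$ are standard Gaussian and independent of it. By Lemma 5.1, the nonnegative variable $2^n-R_\delta(A+E)$ has mean at most $2n^{-3}2^n$. Markov's inequality gives the second bound, except with probability $2n^{-2}$.

(b) Translating a centrally symmetric set by $z$ multiplies its Gaussian measure by at least $e^{-\|z\|^2/2}$. Hence
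$$\mathbb P\{\|M(A)-\alpha I\|\le3\sqrt n\}\ge\tfrac12e^{-n\alpha^2/2}.$$
Conditionally on this event, Lemma 5.1 and Markov's inequality give $N(A)\ge(1-1/n)2^n$ with probability at least $1/2$. ∎

Theorems 4.5 and 5.2 together answer the question of Section 1.2.

**Corollary 5.3.** *Fix $\gamma\in(1/2,1)$ and $K>0$. Let $n$ be large, $n^{-K}\le\delta\le1$, and $A$ Gaussian. With probability at least $1-2/n$,*
$$n^{-1/4}(\log n)^{-70}\le\operatorname{budget}_{\gamma,\delta}(A)\le Cn^{-1/4}(\log n)^{1/4}.$$
*Moreover,*
$$\tfrac13n^{5/2}(\log n)^{-140}\le-\log\mathbb P\{N(A)\ge2^{\gamma n}\}\le Cn^{5/2}(\log n)^{1/2}.$$

## 6 Discussion

As the total budget $L\hat a$ crosses a polylogarithmic window around $n^{-1/4}$, the best attainable reward goes from at most $2^{n/2+o(n)}$ to almost $2^n$. Below the window no agent improves on the exponent of the baseline. Above it, the update (9) is nearly optimal, costs $O(n^3)$ operations and needs no training. Independent random sampling needs $\exp(n^{5/2+o(1)})$ trials for any gain in the exponent.

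These results are asymptotic, and they say nothing about the experiments at $n=10$ in [7]. We have not optimized the powers of the logarithm. We treat Gaussian starting points and unstructured matrices, so the sparsity of a particular network is not taken into account.

Theorem 4.5(b) bounds the root count after polynomially small noise is added. Whether $N(A+E)$ itself obeys the same bound for every $E$ within the budget remains open.
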